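# Cubic-Order Test-Time Risk Adaptation: Sharp Smoothed Bounds for Reusing Risk-Neutral Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-neutral agent can be reused without retraining when a new reward and an occupancy-based risk penalty arrive at deployment. The known guarantees for TRAM, a rule designed for this problem, are linear in the size $\tau$ of the change. We prove instance-dependent bounds that refine them, and we show that the linear order is atypical. Suppose the source reward carries independent Gaussian noise of scale $\sigma$. The dynamics are arbitrary, and an adversary chooses the target reward and the risk after seeing the noise. Then the expected loss of TRAM is $\tilde O(H\tau^2/\sigma)$, where $H$ is the effective horizon. For smooth and possibly nonconvex risks, a new single-edit rule has expected loss $\tilde O(H^2\tau^3/\sigma^2)$. Neither bound depends on the number of states. Matching lower bounds determine the minimax rate of local test-time rules for every level of risk smoothness, up to logarithms of the number of actions. They also show that TRAM misses the cubic rate even for linear risks.

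## 1 Introduction

Safety requirements often change after an agent has been trained. TRAM [1] responds by scoring frozen source agents according to their target value minus $c$ times their risk, and then acting greedily. For an $L$-Lipschitz risk bounded by $K$, Theorem 4.1 of [1] bounds the loss in risk-adjusted value by
$$\min_i\Big(\frac{2}{1-\gamma}\|r_T-r_i\|_\infty+(4L+K)c\Big).\tag{1}$$
The revised paper [2] localizes the reward term and removes $K$, using the risk-neutral optimum as comparator.

**Why Linear Bounds Fall Short.** An agent that ignores the target and replays its nearest source also satisfies (1). Such a bound cannot say what adaptation gains. Its order also cannot be improved in the worst case by rules that use TRAM's kind of information, as Section 5 shows.

**What Is Needed: Counting Near Ties.** A small change of objective matters only where the source nearly preferred another action. One such near tie can be resolved at test time. A good rule should lose value only when two of them interact, and this is rare for most source rewards.

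**Our Proposal: A Single Edit.** At each state, the agent computes the exact effect on the risk-adjusted objective of changing the source at that state alone. It commits to the first profitable change.

Our contributions are as follows.

1. **Bounds for Every Instance.** Under the hypotheses of [1], we multiply the linear bound by the probability of meeting a near tie. For smooth risks, the loss of the single-edit rule is controlled by *pairs* of near ties (Theorem 4.1).
2. **Cubic Rates.** For a smoothed source reward, that loss is cubic in the task distance and the risk weight, for any number of states (Theorem 4.2). Ordinary generalized policy improvement (GPI) is also cubic when there is no risk.
3. **Matching Lower Bounds.** The dependence on reward mismatch, risk weight, risk smoothness, horizon and noise scale is optimal among local rules (Theorem 5.1).

## 2 Related Works

The reward term in (1) comes from the GPI theorem of Barreto et al. [3]. Later work treats return variance [4], the construction of policy libraries [5, 6], and changing dynamics [7]. Occupancy-based risks are studied in [8], and zero-shot optimization of general utilities in [9]. The bounds in terms of task distance in [1–4, 7] are first order. We know of no earlier cubic guarantee for this problem.

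Assumptions on action gaps are known to give faster rates [10, 11]. Policy improvement is also known to be a Newton step [12], which suggests higher-order accuracy. We assume no gap condition and use the smoothed model of Spielman and Teng [13]. The idea that random weights separate gaps goes back to the isolation lemma [14]. It is applied to deterministic games in [15, 16], with bounds that depend on the size of the graph. We borrow their device of deleting an action to obtain a threshold independent of its reward.

Changing a policy at one state is the subject of the line theorem [17] and of geometric policy iteration [18]. Our rule applies that operation to a nonlinear objective. Our screening lemma is a risk-aware form of action elimination [19], and Lemma A.3 is from [2].

**Table 1:** Loss bounds in the notation of Sections 3 and 4, with $\varepsilon=2H\|r_T-r_0\|_\infty$ and $\ell=2Lc$. Here $\varepsilon_{\rm loc}\le\varepsilon$ is the localized discrepancy of [2], $W\le1$, and $\kappa=\tilde O(H\tau/\sigma)$.

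| Result | Risk | Source reward | Bound |
|---|---|---|---|
| GPI [3] | none | any | $\varepsilon$ |
| TRAM [1] | Lipschitz, bounded | any | $\varepsilon+2\ell+Kc$ |
| TRAM [2] | Lipschitz | any | $\varepsilon_{\rm loc}+2\ell$ |
| Both rules (this work) | Lipschitz | any | $\min\{\varepsilon_{\rm loc},\varepsilon W\}+2\ell W$ |
| TRAM (this work) | Lipschitz | smoothed | $\tilde\Theta(\ell\kappa+\varepsilon\kappa^2)$ |
| Single edit (this work) | smooth, $b=O(\tau)$ | smoothed | $\tilde\Theta(\tau\kappa^2)$ |

## 3 Problem Formulation

### 3.1 Preliminaries

Consider a finite MDP with states $\mathcal S$, $A\ge2$ actions, kernel $p$, discount $\gamma\in(0,1)$ and initial law $\mu$. Put $H=1/(1-\gamma)$. Policies may be randomized and depend on the history. The letter $C$ denotes absolute constants.

Let $\zeta$ be an independent time with $\Pr(\zeta\ge t)=\gamma^t$. A start $x$ is a state, a state-action pair or a distribution. The occupancy $d_x^\pi$ is the law of $(S_\zeta,A_\zeta)$, so the value of a reward $r$ is $H\langle r,d_x^\pi\rangle$. Let $h_x^\pi(s)$ be the probability of visiting $s$ by time $\zeta$. We omit $x$ when $x=\mu$, and write $d(s)=\sum_a d(s,a)$.

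We use two standard facts.

- The occupancies from a given start form a polytope, and each is realized by a stationary policy. A linear function on this polytope is maximized by a deterministic stationary policy [20]. We write $\mathcal D$ for the polytope from $\mu$.
- For stationary $\pi'$, the performance difference identity [21] holds:
$$V^\pi(x)-V^{\pi'}(x)=H\sum_{s,a}d_x^\pi(s,a)\big(Q^{\pi'}(s,a)-V^{\pi'}(s)\big).$$

### 3.2 Test-Time Adaptation Problem

A library of stationary source policies $\pi_j$ is given. Fix any one of them as the **anchor** $\pi_0$. It is deterministic and optimal at every state for its reward $r_0$. Nothing is assumed about the other sources.

A target consists of a reward $r_T$, a risk $\rho$ and a weight $c\ge0$. Define
$$F(d)=H\langle r_T,d\rangle-c\rho(d),\qquad \operatorname{Loss}(\pi)=\max_{d\in\mathcal D}F(d)-F(d^\pi).$$
The comparator is the risk-aware optimum, and the deployed policy pays the risk of its own occupancy. Return and risk are evaluated from the same start. Remark A.6 treats the action-value convention of [1, 2].

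The target has **size $(\varepsilon,\ell,b)$** if, for all $d,d'\in\mathcal D$,
$$H\operatorname{span}(r_T-r_0)\le\varepsilon,\qquad c|\rho(d)-\rho(d')|\le\tfrac\ell2\|d-d'\|_1,\qquad c\|\nabla\rho(d)-\nabla\rho(d')\|_\infty\le b\|d-d'\|_1 .$$
Here span means maximum minus minimum, and $b=\infty$ means that no differentiability is required. Put $\tau=\varepsilon+\ell$.

The hypotheses of [1] give $\varepsilon=2H\|r_T-r_0\|_\infty$, $\ell=2Lc$ and $b=\infty$. A fixed smooth risk has $b=O(c)$. Examples are per-step reward variance, which is quadratic in $d$, and a log barrier that stays away from its singularity on $\mathcal D$.

With any fixed tie-breaking, the TRAM policy is
$$\pi_T(s)\in\arg\max_a\max_j\big(Q_T^{\pi_j}(s,a)-c\rho(d^{\pi_j})\big).$$
For $c=0$ this is GPI.

### 3.3 Limitations of the Existing Guarantee

**L1: Every trajectory is charged.** Bound (1) is the same whether the source has many near-optimal alternatives or none.

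**L2: Improvement receives no credit.** The unchanged anchor already has loss at most $\tau$.

**L3: The score ignores the risk of an action.** With one source, TRAM's penalty is a constant and affects no decision.

**Summary:** L1 and L2 call for a finer analysis, and L3 calls for a different rule.

## 4 Proposed Approach: Adaptation by a Single Edit

### 4.1 The Single-Edit Rule

Write $d^0=d^{\pi_0}$ and $h=h^{\pi_0}$. Let $\pi^{s,q}$ use the action distribution $q$ at $s$ and follow $\pi_0$ elsewhere. Then
$$d^{\pi^{s,q}}=d^0+\frac{Hd^0(s)}{1-HB_{s,q}(s)}\,B_{s,q},\qquad B_{s,q}=\sum_aq(a)\,d^{\pi_0}_{s,a}-d_s^{\pi_0}.\tag{2}$$
Indeed, the performance difference identity for all rewards gives $d^{\pi^{s,q}}-d^0=Hd^{\pi^{s,q}}(s)B_{s,q}$. Evaluating at $s$ and solving gives (2). The same calculation with start $s$ shows that the denominator is positive.

**Algorithm 1: The single-edit policy $\pi_E$**

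1. At the current state $s$, use (2) to find $q_s\in\arg\max_qF(d^{\pi^{s,q}})$.
2. If the maximum equals $F(d^0)$, play $\pi_0(s)$ and return to step 1 at the next state.
3. Otherwise follow $\pi^{s,q_s}$ from now on.

The rule uses only the anchor's occupancies, and needs no rollouts or parameter updates. Step 1 maximizes $F$ over the convex hull of the $A$ occupancies given by deterministic $q$. This is a convex program when $\rho$ is convex. For nonconvex $\rho$, we assume that this $A$-dimensional problem is solved globally.

### 4.2 Theoretical Insights

For a pair $e=(s_e,a_e)$, let $\Delta(e)=V_0^{\pi_0}(s_e)-Q_0^{\pi_0}(e)\ge0$ be its gap under $r_0$. Call $e$ a **near tie** if $a_e\ne\pi_0(s_e)$ and $\Delta(e)\le\tau$. Let $X$ be the set of states that have a near tie, and put
$$W=\Pr\nolimits^{\pi_0}(\text{visit }X\text{ by time }\zeta).$$

Let $\pi^e$ be $\pi_0$ with its action at $s_e$ replaced by $a_e$. Let $N_e=Hd_{s_e}^{\pi^e}(s_e)\ge1$ be its discounted number of visits to $s_e$. Set
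$$Z_e=\begin{cases}N_e&\text{if $e$ is a near tie and }N_e\Delta(e)\le\tau,\\ 1&\text{if $e$ is any other near tie},\\0&\text{otherwise.}\end{cases}$$
The weights of single near ties and of pairs are
$$U_1=\sum_eZ_eh(s_e),\qquad U_2=\sum_{e\ne e'}Z_eZ_{e'}\,h(s_e)\Big[h(s_{e'})+h^{\pi_0}_{s_e}(s_{e'})+h^{\pi^e}_{s_e}(s_{e'})\Big].$$
These quantities depend on the target only through $\tau$.

**Theorem 4.1 (Every instance).** *Consider a target of size $(\varepsilon,\ell,b)$, and let $G=V_T^*(\mu)-V_T^{\pi_0}(\mu)$ be the anchor's risk-neutral suboptimality. Then:*

*(a) Both $\pi_T$ and $\pi_E$ have loss at most $G+2\ell W$, and $G\le\varepsilon W$.*

*(b) $\operatorname{Loss}(\pi_T)\le3\ell U_1+2\varepsilon U_2$.*

*(c) If $b<\infty$, then $\operatorname{Loss}(\pi_E)\le(2\tau+4b)U_2$.*

*Proof.* See Appendix A. □

TRAM does not depend on the choice of anchor. If $W_i$ is computed with source $i$ as anchor, part (a) therefore replaces (1) by
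$$\min_i\,W_i\Big(\frac2{1-\gamma}\|r_T-r_i\|_\infty+4Lc\Big).$$
Since $\pi_0$ is optimal for $r_0$, the term $G$ is also at most the discounted sum of $|r_T-r_0|$ along $\pi_0$ plus that along the risk-neutral target optimum. This is the localized discrepancy of [2].

Now fix arbitrary dynamics and an arbitrary reward $\bar r$. Call the source **$\sigma$-smoothed** if $r_0=\bar r+\sigma\xi$, where the $\xi(s,a)$ are independent standard Gaussians. Define
$$\kappa=(2\log A)^{3/2}\,\frac{H\tau}{\sigma}.$$

**Theorem 4.2 (Smoothed rates).** *For a $\sigma$-smoothed source,*
$$\mathbb E\sup\operatorname{Loss}(\pi_T)\le C(\ell\kappa+\varepsilon\kappa^2),\qquad \mathbb E\sup\operatorname{Loss}(\pi_E)\le C(\tau+b)\kappa^2.\tag{3}$$
*The suprema run over all targets of size $(\varepsilon,\ell,b)$ and all choices of the other sources.*

*If instead the $r_0(s,a)$ are independent with arbitrary densities bounded by $1/\sigma$, then (3) holds with $\kappa=|\mathcal S|A\tau/\sigma$.*

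*Proof.* See Appendix B. □

**Theoretical insights.** The supremum is inside the expectation, so the target may be tailored to the realized source. The Gaussian bound is informative whenever $\kappa$ is small, and this condition does not involve $|\mathcal S|$. A large MDP may have many near ties in this range, and its optimal policy may change at many states.

**Implication:** For a fixed smooth risk, halving the task distance and the risk weight divides (1) by two. It divides the single-edit bound by eight.

### 4.3 Successor Features

Suppose rewards have the form $\phi(s,a)^\top\mathbf w$ with $\mathbf w\in\mathbb R^k$. If the risk depends on $d$ only through $\sum_ed(e)\phi(e)$, Algorithm 1 needs only successor features and the scalar visit counts in (2). Noise in the features smooths all source tasks at once.

**Corollary 4.3.** *Let $\phi(s,a)=\bar\phi(s,a)+\sigma g(s,a)$, with $\|\bar\phi(s,a)\|_2\le\phi_{\max}$ and independent $g(s,a)\sim N(0,I_k)$. Fix unit vectors $\mathbf w_1,\dots,\mathbf w_n,\mathbf w_T$ with $\delta=\min_i\|\mathbf w_T-\mathbf w_i\|_2\le1$, and use the nearest source as anchor. For the reward $\phi^\top\mathbf w_T$, the bounds (3) hold with*
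$$\varepsilon=H\delta\Big(\phi_{\max}+\sigma\sqrt{\log(2|\mathcal S|A)}\Big),$$
*where the suprema now run over risks with parameters $(\ell,b)$.*

*Proof.* See Appendix B. □

For example, take $c=0$ and $k\ge2$, and place the source weights on a net of the sphere. For each fixed target, the expected GPI loss decays as $n^{-3/(k-1)}$. Corollary 4.2 of [1] gives $n^{-1/(k-1)}$.

## 5 Hard Instances

Two questions remain.

**Q1)** *Can another test-time rule beat the cubic rate, or attain it without smoothness?*

**Q2)** *Does TRAM itself attain it for smooth risks?*

**Setup.** A **local rule** knows $\gamma,\mu,r_0,\pi_0,d^0,r_T,c$, and knows $\rho$ as a function on the probability simplex. At every state $s$ that it visits, it receives $d_{s,a}^{\pi_0}$ for all $a$. It has unlimited memory, randomness and computation, but no other access to the kernel. Algorithm 1 and single-source TRAM are local rules.

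**Theorem 5.1 (Lower bounds).** *Let $\gamma\ge1/2$, $A=2$, $0<\kappa\le1$ and $b\in[0,\infty]$. For every local rule there is an MDP with one $\sigma$-smoothed source such that*
$$\mathbb E\sup\operatorname{Loss}\ \ge\ C^{-1}\Big(\tau\kappa^2+\min\{\ell\kappa,\ b\kappa^2\}\Big),\tag{4}$$
*where the supremum runs over targets of size $(\varepsilon,\ell,b)$ with convex risk. For TRAM, the right side can be replaced by $C^{-1}(\tau\kappa^2+\ell\kappa)$, even when $b=0$.*

*Proof.* See Appendix C. □

**Takeaway:** Use Algorithm 1 when $b\kappa\le\ell$, and TRAM otherwise. By Theorem 4.2, this choice attains (4) up to a constant. Thus TRAM is optimal for general Lipschitz risks, and loses a full order for smooth ones. At $\kappa=1$, every local rule loses $\Omega(\tau)$, so the range in which the linear bound can be beaten is also sharp.

## 6 Conclusions

For smoothed sources and $\kappa\le1$, the minimax loss of local risk adaptation has order $\tau\kappa^2+\min\{\ell\kappa,b\kappa^2\}$. We have not optimized the powers of $\log A$. The higher-order rates require independent reward noise, while Theorem 4.1 holds without it. All results assume shared dynamics and exact source evaluations. Empirical evaluation and the effect of learned occupancies are left to future work.

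## References

[1] Anonymous. Test-time risk adaptation with mixture of agents. Submitted to NeurIPS, 2025.

[2] Chehade, M., A. S. Bedi, S. Chakraborty, A. Zhang, H. Zhu. TRAM: Test-time risk adaptation with mixture of agents. *NeurIPS*, 2026. arXiv:2408.08812.

[3] Barreto, A., W. Dabney, R. Munos, et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[4] Gimelfarb, M., A. Barreto, S. Sanner, C.-G. Lee. Risk-aware transfer in reinforcement learning using successor features. *NeurIPS*, 2021.

[5] Nemecek, M., R. Parr. Policy caches with successor features. *ICML*, 2021.

[6] Alegre, L. N., A. Bazzan, B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

[7] Nikulski, E., Y. Habib, V. Gomez, et al. Robust successor features. arXiv:2609.31016, 2026.

[8] Zhang, J., A. S. Bedi, M. Wang, A. Koppel. Cautious reinforcement learning via distributional risk in the dual domain. *IEEE Journal on Selected Areas in Information Theory*, 2021.

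[9] Bagatella, M., T. Rupf, G. Martius, A. Krause. Soft forward-backward representations for zero-shot reinforcement learning with general utilities. arXiv:2602.06769, 2026.

[10] Farahmand, A.-m. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

[11] Hu, Y., N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.

[12] Puterman, M. L., S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

[13] Spielman, D. A., S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[14] Mulmuley, K., U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[15] Loff, B., M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.

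[16] Asadi, A., K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.

[17] Dadashi, R., A. Ali Taïga, N. Le Roux, et al. The value function polytope in reinforcement learning. *ICML*, 2019.

[18] Wu, Y., J. A. De Loera. Geometric policy iteration for Markov decision processes. arXiv:2206.05809, 2022.

[19] MacQueen, J. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 1967.

[20] Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[21] Kakade, S., J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

# Appendix

## A Proof of Theorem 4.1

Reaching a state or taking an action always means doing so by time $\zeta$. Let $\pi^\circ$ be a deterministic risk-neutral optimal policy for $r_T$.

Call a policy **admissible** if it uses only actions with $\Delta\le\tau$. Such a policy agrees with $\pi_0$ outside $X$. For $Y\subseteq\mathcal S$, let $f_Y(s)$ be the probability that $\pi_0$ first enters $Y$ at $s$, and put $f=f_X$. Then $f_Y\le h$ and $\sum_sf(s)=W\le U_1$.

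**Lemma A.1.** *(i) Every policy satisfies $Q_T^\pi(s,a)\le V_T^{\pi_0}(s)+\varepsilon-\Delta(s,a)$. In particular, $V_T^\pi\le V_T^{\pi_0}+\varepsilon$.*

*(ii) If two policies agree before a stopping time $T$, their risk terms $c\rho$ differ by at most $\ell\Pr(T\le\zeta)$.*

*Proof.* For (i), write
$$Q_T^\pi(s,a)-V_T^{\pi_0}(s)=\big[Q_0^\pi(s,a)-V_0^{\pi_0}(s)\big]+H\langle r_T-r_0,\ d^\pi_{s,a}-d_s^{\pi_0}\rangle .$$
The two terms are at most $-\Delta(s,a)$ and $\varepsilon$. For (ii), coupling bounds the $\ell_1$ distance of the occupancies by $2\Pr(T\le\zeta)$. □

**Lemma A.2 (Screening).** *The policies $\pi^\circ$, $\pi_T$ and $\pi_E$ are admissible, and $\pi_E$ edits only states in $X$. Some admissible stationary policy $\pi^*$ maximizes $F$.*

*Proof.* **Step 1: Greedy policies.** If TRAM selects $(a,j)$ at $s$, comparison with the anchor's score gives $Q_T^{\pi_j}(s,a)\ge V_T^{\pi_0}(s)-\ell$. Lemma A.1(i) then gives $\Delta(s,a)\le\tau$. For $\pi^\circ$, use $V_T^*\ge V_T^{\pi_0}$ in the same way.

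**Step 2: Removing a large gap.** Modify a stationary policy as follows. The first time it draws an action with $\Delta>\tau$, discard that action and follow $\pi_0$ forever. Suppose this happens with probability $\beta>0$. By Lemma A.1, the return increases by more than $\ell\beta$, and the risk term increases by at most $\ell\beta$. So $F$ strictly increases.

**Step 3: Maximizers.** A stationary maximizer of $F$ is therefore admissible at all states it can reach. Set it equal to $\pi_0$ elsewhere to obtain $\pi^*$.

If Algorithm 1 edits $s$, then $h(s)>0$ by (2). The policy $\pi^{s,q_s}$ maximizes $F$ among all policies that deviate only at $s$, since stationary policies realize all occupancies of that restricted MDP. Step 2 preserves this class. Hence $q_s$ uses only actions with $\Delta\le\tau$, and $s\in X$. □

**Lemma A.3 ([2]).** $V_T^{\pi_T}(s)\ge\max_aQ_T^{\pi_0}(s,a)-\ell$ *for all $s$.*

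*Proof.* Put $k_j=c\rho(d^{\pi_j})-\min_ic\rho(d^{\pi_i})\in[0,\ell]$ and $M(s)=\max_{a,j}(Q_T^{\pi_j}(s,a)-k_j)$. For the pair $(a,j)$ selected by TRAM,
$$M(s)\le r_T(s,a)+\gamma\sum_{s'}p(s'|s,a)\big(V_T^{\pi_j}(s')-k_j\big)\le r_T(s,a)+\gamma\sum_{s'}p(s'|s,a)M(s').$$
Iterating gives $V_T^{\pi_T}\ge M$, which implies the claim. □

For $s\in X$, put $w(s)=1$ if $s$ has at least two near ties. Otherwise let $w(s)$ be the largest probability with which an admissible policy started at $s$ reaches $X\setminus\{s\}$.

**Lemma A.4.** *Choose one near tie $e(s)$ at each $s\in X$. Then $\sum_{s\in X}h(s)Z_{e(s)}w(s)\le U_2$.*

*Proof.* Write $e=e(s)$. It suffices to show
$$w(s)\le\sum_{e'\ne e}Z_{e'}\big[h_s^{\pi_0}(s_{e'})+h_s^{\pi^e}(s_{e'})\big].$$
If $s$ has a second near tie, its term is already at least one. Otherwise, the only choice before reaching $X\setminus\{s\}$ is between $\pi_0(s)$ and $a_e$. This discounted reachability problem has a deterministic stationary optimum, which is $\pi_0$ or $\pi^e$. A union bound finishes the proof. □

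Let $K_s$ be the set of vectors $d_s^\pi-d_s^{\pi_0}$, where $\pi$ deviates only at $s$. It is convex, contains $0$, and lies in the $\ell_1$ ball of radius 2. The occupancies compared in Algorithm 1 form the set $d^0+h(s)K_s$.

**Lemma A.5 (Edits almost add).** *Let $b<\infty$ and $Y\subseteq X$. For $s\in Y$, let $x_s=f_Y(s)u_s$ with $u_s\in K_s$. Then*
$$\Big|F\Big(d^0+\sum_sx_s\Big)-F(d^0)-\sum_s\big[F(d^0+x_s)-F(d^0)\big]\Big|\le2bU_2 .$$

*Proof.* **Step 1: Feasibility.** Let $t_s\in[0,1]$. Follow $\pi_0$ until it enters $Y$ at some $s$, and then follow a policy realizing $t_su_s\in K_s$. The resulting occupancy is $d^0+\sum_st_sx_s$, so all these points lie in $\mathcal D$.

**Step 2: Interaction.** Add the $x_s$ one at a time. If $y$ is the sum of the earlier vectors, the error introduced by $x_s$ is
$$\int_0^1\big\langle\nabla F(d^0+y+tx_s)-\nabla F(d^0+tx_s),\ x_s\big\rangle\,dt .$$
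Its absolute value is at most $b\|y\|_1\|x_s\|_1$. Since $\|x_s\|_1\le2h(s)$, the total error is at most $2b\sum_{s\ne s'\in X}h(s)h(s')\le2bU_2$. □

**Proof of Theorem 4.1(a).** Admissible policies agree until they enter $X$. Applying Lemma A.1(ii) to $\pi^*$ and any admissible $\pi$ gives
$$\operatorname{Loss}(\pi)\le V_T^*(\mu)-V_T^\pi(\mu)+\ell W.\tag{5}$$
Also, $G=\sum_sf(s)(V_T^*(s)-V_T^{\pi_0}(s))\le\varepsilon W$. It remains to show that $V_T^{\pi_0}(\mu)-V_T^\pi(\mu)\le\ell W$ for both rules.

For TRAM, apply Lemma A.3 at the first entry to $X$.

For $\pi_E$, define
$$g_s=\max_{u\in K_s}F(d^0+h(s)u)-F(d^0),\qquad Y=\{s:g_s>0\}\subseteq X.$$
Let $u_s$ be the maximizer used at $s\in Y$. Then
$$d^{\pi_E}=d^0+\sum_{s\in Y}f_Y(s)u_s.\tag{6}$$
Since $0<g_s\le h(s)(H\langle r_T,u_s\rangle+\ell)$, we have $H\langle r_T,u_s\rangle\ge-\ell$. The claim follows from (6) and $\sum_sf_Y(s)\le W$. □

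**Proof of Theorem 4.1(b).** Fix $s\in X$, and write $e=e(s)$ and $w=w(s)$. We claim that
$$V_T^*(s)-V_T^{\pi_T}(s)\le2Z_e(\ell+\varepsilon w).\tag{7}$$
The left side is at most $\tau$ by Lemmas A.1 and A.3. This settles the case of several near ties at $s$, so assume that $e$ is the only one. Put $v_0=V_T^{\pi_0}(s)$ and $v_1=V_T^{\pi^e}(s)$.

**Step 1: The optimal value.** Follow $\pi^\circ$ from $s$ until it reaches $X\setminus\{s\}$, and then switch to $\pi_0$. The switch costs at most $\varepsilon w$. The resulting policy deviates only through $e$, so its value is at most $\max(v_0,v_1)$. Hence
$$V_T^*(s)\le\max(v_0,v_1)+\varepsilon w.$$

**Step 2: The case $v_1\le v_0$.** Lemma A.3 gives $V_T^{\pi_T}(s)\ge v_0-\ell$, and (7) follows.

**Step 3: The case $v_1>v_0$ and $\pi_T(s)=a_e$.** The policies $\pi_T$ and $\pi^e$ agree until they reach $X\setminus\{s\}$. There, $V_T^{\pi^e}-V_T^{\pi_T}\le\tau$. So the left side of (7) is at most $(\varepsilon+\tau)w\le\ell+2\varepsilon w$.

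**Step 4: The case $v_1>v_0$ and $\pi_T(s)=\pi_0(s)$.** Now $\pi_T$ agrees with $\pi_0$ until it reaches $X\setminus\{s\}$, so $V_T^{\pi_T}(s)\le v_0+\varepsilon w$. The performance difference identity gives $Q_T^{\pi_0}(e)=v_0+(v_1-v_0)/N_e$. Together with Lemma A.3, these yield
$$v_1-v_0\le N_e(\ell+\varepsilon w).$$
The same identity for $r_0$ gives
$$N_e\Delta(e)=V_0^{\pi_0}(s)-V_0^{\pi^e}(s)\le v_0-v_1+\varepsilon\le\tau,$$
so $Z_e=N_e$. The left side of (7) is at most $v_1-v_0+\varepsilon w+\ell\le(N_e+1)(\ell+\varepsilon w)$. This proves (7).

**Step 5: Summation.** Multiply (7) by $f(s)\le h(s)$ and sum over $X$. By Lemma A.4,
$$V_T^*(\mu)-V_T^{\pi_T}(\mu)\le2\ell U_1+2\varepsilon U_2.$$
Now apply (5) and $W\le U_1$. □

**Proof of Theorem 4.1(c).** Keep $g_s$, $Y$ and $u_s$ from part (a).

**Step 1: Truncating the optimum.** Make $\pi^*$ switch permanently to $\pi_0$ when it reaches a second distinct state of $X$. This happens with probability at most $\sum_sf(s)w(s)\le U_2$. By Lemma A.1, $F$ decreases by at most $\tau U_2$.

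**Step 2: Bounding its gain.** After entering $X$ at $s$, the truncated policy deviates only at $s$. Its occupancy is therefore $d^0+\sum_{s\in X}f(s)u_s'$ for some $u_s'\in K_s$. Since $f(s)u_s'\in h(s)K_s$, we have $F(d^0+f(s)u_s')-F(d^0)\le g_s$. Lemma A.5 gives
$$\max_{\mathcal D}F-F(d^0)\le\sum_{s\in Y}g_s+(\tau+2b)U_2.\tag{8}$$

**Step 3: The gain of the rule.** For $s\in Y$, Lemma A.1(i) gives $H\langle r_T,u_s\rangle\le\varepsilon$. With the Lipschitz bound on the risk, this yields
$$F(d^0+f_Y(s)u_s)-F(d^0)\ge g_s-\tau\big(h(s)-f_Y(s)\big).$$
Decomposing at the first entry to $Y$,
$$\sum_{s\in Y}\big(h(s)-f_Y(s)\big)=\sum_{s\ne s'\in Y}f_Y(s')h^{\pi_0}_{s'}(s)\le U_2.$$
By (6) and Lemma A.5, $F(d^{\pi_E})-F(d^0)\ge\sum_{s\in Y}g_s-(\tau+2b)U_2$. Subtracting this from (8) completes the proof. □

**Remark A.6.** In [1, 2], the return is evaluated from a pair, through $\tilde Q^\pi(s,a)=Q_T^\pi(s,a)-c\rho(d^\pi)$. Our TRAM proofs bound return and risk separately, so they apply to this convention too. Let primes denote quantities computed from the start $p(\cdot|s,a)$. Then
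$$\tilde Q^{\pi^*}(s,a)-\tilde Q^{\pi_T}(s,a)\le\gamma\min\{G'+\ell W',\ 2\ell U_1'+2\varepsilon U_2'\}+\ell W.$$

## B Proof of Theorem 4.2 and its Corollary

If $\kappa>1$, both bounds follow from Theorem 4.1(a). Assume that $\kappa\le1$. Put $\omega=\tau/\sigma$ and $\chi=\sqrt{2\log A}>1$, so that $\omega\le1/\chi$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

A deterministic policy $\pi$ is optimal for $r_0$ exactly when every unused pair $e$ satisfies
$$r_0(e)\le V_0^\pi(s_e)-\gamma\sum_{s'}p(s'|e)V_0^\pi(s').\tag{9}$$
The right side depends only on the rewards of the pairs used by $\pi$. Equality has probability zero, so $\pi_0$ is almost surely unique.

Let $\mathcal F$ be generated by $\pi_0$ and the rewards of its pairs. For $\pi=\pi_0$, write (9) as $\xi_e\le z_e$. Given $\mathcal F$, the unused $\xi_e$ are independent standard normals conditioned on $\xi_e\le z_e$, and $\Delta(e)=\sigma(z_e-\xi_e)$. Define
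$$y_s=1-\sum_{a\ne\pi_0(s)}\log\Phi(z_{s,a}),\qquad y(Y)=\sum_{s\in Y}y_s,\qquad m=1+\log A.$$

**Lemma B.1.** *For every state, $\sum_a\mathbb E[Z_{s,a}\mid\mathcal F]\le C\chi\omega\,y_s$.*

*Proof.* **Step 1: A density bound.** For an unused pair, put $\lambda_e=\max_{u\in[z_e-\omega,z_e]}\varphi(u)/\Phi(z_e)$. Then $\Pr(\Delta(e)\le x\mid\mathcal F)\le\lambda_ex/\sigma$ for $0\le x\le\tau$. Since $N_e$ is $\mathcal F$-measurable,
$$\mathbb E[Z_e\mid\mathcal F]\le\Pr(\Delta(e)\le\tau\mid\mathcal F)+N_e\Pr(\Delta(e)\le\tau/N_e\mid\mathcal F)\le2\omega\lambda_e.$$

**Step 2: Three ranges.** Write $z=z_e$. We use the Mills ratio bound $\varphi(x)\le(1+x)(1-\Phi(x))$ for $x\ge0$.

- If $z\ge\chi+1$, then $\lambda_e\le2\varphi(\chi)\le1/A$.
- If $0\le z<\chi+1$, then $z\omega\le2$. Hence $\lambda_e\le2e^2\varphi(z)\le6e^2\chi(-\log\Phi(z))$.
- If $z<0$, then $\lambda_e\le1+|z|\le3(\log2+z^2/2)\le-3\log\Phi(z)$.

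In all cases, $\lambda_e\le1/A-C\chi\log\Phi(z_e)$. Summing over the actions proves the lemma. □

**Lemma B.2.** *For every fixed $Y\subseteq\mathcal S$, we have $\mathbb E\,e^{y(Y)}=e^{m|Y|}$.*

*Proof.* Fix an assignment $\alpha$ of actions to $Y$, and let $O$ be the set of all other pairs at states of $Y$. Delete $O$ and solve the reduced MDP. Its optimal values define thresholds $z_e^\alpha$ through (9), and these are independent of $(\xi_e)_{e\in O}$.

Almost surely, $\pi_0|_Y=\alpha$ if and only if $\xi_e\le z_e^\alpha$ for all $e\in O$. In that case $z_e=z_e^\alpha$. Integrating over the deleted rewards gives
$$\mathbb E\Big[\mathbf 1\{\pi_0|_Y=\alpha\}\prod_{e\in O}\Phi(z_e)^{-1}\Big]=1.$$
Sum over the $A^{|Y|}$ assignments and multiply by $e^{|Y|}$. □

The states that a policy visits may depend on the noise. The next lemma controls this dependence.

**Lemma B.3.** *Let $\Gamma(x)=\sup_\pi\sum_sh_x^\pi(s)y_s$. Then*
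$$\mathbb E\,\Gamma(\mu)^2\le Cm^2H^2,\qquad \mathbb E\sum_sh(s)y_s\Gamma(s)\le Cm^2H^2.$$

*Proof.* **Step 1: Change of measure.** Let $R_t=\{S_0,\dots,S_t\}$. Write $E_x^\pi$ for expectation over trajectories with the rewards fixed. Any policy gives a path of $t$ transitions at most $A^t$ times its probability under the uniform policy. The law of the uniform policy does not depend on the rewards. For a fixed start $x$, put
$$\Omega(x)=\sum_{t\ge0}e^{-2m(t+1)}E_x^{\rm unif}e^{y(R_t)}.$$
Lemma B.2 gives $\mathbb E\,\Omega(x)\le\sum_te^{-m(t+1)}\le1$.

**Step 2: An exponential moment.** By Jensen's inequality, every policy satisfies
$$E_x^\pi y(R_t)\le\log\big(A^tE_x^{\rm unif}e^{y(R_t)}\big)\le3m(t+1)+\log\Omega(x).$$
Now $\sum_sh_x^\pi(s)y_s=E_x^\pi y(R_\zeta)$, and $\zeta+1$ has mean $H$. Therefore $\Gamma(x)\le3mH+\log\Omega(x)$, and
$$\mathbb E\,e^{\Gamma(x)}\le e^{3mH}.\tag{10}$$
A nonnegative variable $J$ with $\mathbb Ee^J\le e^M$ satisfies $\Pr(J>M+u)\le e^{-u}$, and hence $\|J\|_2\le M+\sqrt2$. This proves the first claim.

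**Step 3: Starts selected by the anchor.** Work under the joint law of the rewards and the trajectory of $\pi_0$ from $\mu$. The change of measure, Lemma B.2 and (10) give
$$\mathbb E\,e^{y(R_t)}\le e^{2m(t+1)},\qquad \mathbb E\,e^{\max_{k\le t}\Gamma(S_k)}\le\sum_{k\le t}A^ke^{3mH}\le e^{m(t+1)+3mH}.$$
By Step 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[y(R_t)\max_{k\le t}\Gamma(S_k)\Big]\le Cm^2(t+1)(t+1+H).$$
Finally, $\sum_sh(s)y_s\Gamma(s)\le E^{\pi_0}[y(R_\zeta)\max_{k\le\zeta}\Gamma(S_k)]$. Averaging over $\zeta$, with $\mathbb E(\zeta+1)^2\le2H^2$, proves the second claim. □

**Proof of Theorem 4.2.** **Step 1: Gaussian noise.** Given $\mathcal F$, the $Z_e$ are independent and all hitting probabilities are fixed. Lemma B.1 gives
$$\mathbb E[U_1\mid\mathcal F]\le C\chi\omega\,\Gamma(\mu),\qquad \mathbb E[U_2\mid\mathcal F]\le C\chi^2\omega^2\sum_sh(s)y_s\big(\Gamma(\mu)+2\Gamma(s)\big).$$
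By Lemma B.3 and $m\le2\chi^2$, we get $\mathbb EU_1\le C\kappa$ and $\mathbb EU_2\le C\kappa^2$. The variables $U_1$ and $U_2$ are the same for all targets of the given size. Theorem 4.1(b) and (c) therefore give (3).

**Step 2: Bounded densities.** We have $U_1\le\sum_eZ_e$ and $U_2\le3\sum_{e\ne e'}Z_eZ_{e'}$. Fix $e\ne e'$, delete both pairs, and condition on the remaining rewards. If the deletion leaves a state without actions, then $Z_eZ_{e'}=0$.

Otherwise, whenever both pairs are unused, $\pi_0$ is the optimal policy of the reduced MDP. That MDP fixes $N_e$, $N_{e'}$ and both thresholds in (9). Integrating over the two independent rewards as in Step 1 of Lemma B.1 gives $\mathbb EZ_eZ_{e'}\le4\omega^2$. Deleting one pair gives $\mathbb EZ_e\le2\omega$. Summing and applying Theorem 4.1 proves the last assertion. □

**Proof of Corollary 4.3.** Let $i$ be the nearest source. Write $\mathbf w_T=\alpha\mathbf w_i+\mathbf w^\perp$ with $\mathbf w^\perp\perp\mathbf w_i$. Then $\alpha\ge1/2$ and $\|\mathbf w^\perp\|_2\le\delta$.

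The anchor is optimal for $r_0=\alpha\phi^\top\mathbf w_i$, which is $\alpha\sigma$-smoothed. The offset $r_T-r_0=\phi^\top\mathbf w^\perp$ is independent of $r_0$. Condition on the offset and apply Theorem 4.2 with $\varepsilon'=2H\|\phi^\top\mathbf w^\perp\|_\infty$.

The resulting bounds are polynomials in $\varepsilon'$ of degree at most three, with nonnegative coefficients. The Gaussian tail bound and a union bound give $(\mathbb E\,\varepsilon'^3)^{1/3}\le C\varepsilon$. Taking expectations completes the proof. □

## C Proof of Theorem 5.1

### C.1 The Environment

Let $D=\lceil H\rceil$. The states form a forest of depth $2D$.

- Depth zero consists of a left and a right block, each of $M_0$ states. The law $\mu$ is uniform on their union.
- Each pair $e$ at depth $t<2D$ owns two blocks of $M_{t+1}$ new states. A bit $\eta_e$ selects the **real** block, and $e$ moves to a uniform state of that block. The other block is a decoy.
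- States at depth $2D$ are absorbing under both actions.

Source rewards are independent $N(0,\sigma^2)$ variables. The **myopic** policy $\bar\pi$ takes the larger immediate reward. Put $\bar\Delta(s)=|r_0(s,1)-r_0(s,2)|$, and call $s$ a **candidate** if $\bar\Delta(s)\in[\tau/32,\tau/16]$. Since $H\tau\le\sigma$, this event has probability $q$ with $C^{-1}\tau/\sigma\le q\le\tau/(32\sigma)$.

For $s$ of depth at most $D$, let $P(s)$ be the probability that $\bar\pi$, started at $s$, meets a candidate by time $\min(\zeta,D-1)$. Its mean over the rewards is
$$\bar p=\sum_{k<D}\gamma^k(1-q)^kq.$$
We have $Dq\le1/16$, and $\gamma^k\ge\gamma^H\ge1/4$ for $k<D$. Hence $\bar p$ is within constant factors of $\kappa$.

**Lemma C.1.** *For any $\alpha>0$, the block sizes can be chosen so that, for every $\eta$, the following hold with probability at least $3/4$.*

*(G1) $\pi_0=\bar\pi$, and $|\Delta(s,a)-\bar\Delta(s)|\le\alpha$ for every non-myopic pair.*

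*(G2) The average of $P$ over each initial block, and over each real block of depth at most $D$, lies in $[\bar p/2,2\bar p]$.*

*Proof.* States of equal depth have disjoint, isomorphic subtrees. Their optimal source values are therefore i.i.d., and so are their values of $P$.

The $L^2$ norm $n_t$ of a depth-$t$ optimal value satisfies $n_{2D}\le2H\sigma$ and $n_t\le2\sigma+2n_{t+1}$. So the variances are bounded independently of the block sizes.

Choose the sizes in order. Take $M_0$ so that (G2) fails for the initial blocks with probability at most $1/(100D)$. Given $M_0,\dots,M_t$, the number of depth-$t$ states is fixed. Choose $\alpha_t\in(0,\alpha]$ so that all their myopic gaps exceed $\alpha_t$, except with probability $1/(100D)$.

By Chebyshev's inequality, a large $M_{t+1}$ ensures the following, except with probability $1/(100D)$. Every real block of depth $t+1$ has average value within $\alpha_t/2$ of the common mean, and satisfies (G2) if $t+1\le D$.

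On these events, the two continuation values at a depth-$t$ state differ by at most $\alpha_t$, which gives (G1). At absorbing states, (G1) holds exactly. The total failure probability is below $1/4$. □

**Exits.** An exit of a block is a non-myopic pair at a candidate $s$ with the following property. The path in the forest from the block to $s$ has fewer than $D$ actions, all myopic, and contains no earlier candidate. The path may pass through decoys, so exits do not depend on $\eta$.

**First exits** are the exits of the initial blocks. **Second exits** are the exits of blocks owned by first exits. From a uniform state in a block, any policy takes one of its exits with probability at most the block average of $P$. Every probability up to that average is attainable without other non-myopic actions.

**Bonuses.** A bonus $\beta$ on a block adds $(\beta/\gamma)\,d(\text{subtree})$ to the objective, where the subtree consists of the block and all its descendants. If the block is real, this equals $\beta$ times the probability of taking the pair that owns it. If it is a decoy, it equals zero. By the performance difference identity, taking a non-myopic pair thus earns the bonus of its real block minus its gap, relative to $\pi_0$.

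A collection of bonuses is a linear term $\langle v,d\rangle$. If $0\le v\le\lambda\tau$, it is realized by
$$r_T=r_0+\frac{\varepsilon}{\tau H}v,\qquad c\rho(d)=-\frac\ell\tau\langle v,d\rangle,\tag{11}$$
which is a target of size $(\lambda\varepsilon,\lambda\ell,0)$.

**Two worlds.** Draw $\eta$ uniformly and independently of the rewards, and build a target from $(\eta,r_0)$. World $+$ uses the bits $\eta$. World $-$ uses the same target, with the bits of a set of **secret** exits flipped.

The secret set depends only on $r_0$, so the flipped bits are again uniform and independent of $r_0$. With probability at least $1/2$, (G1) and (G2) hold in both worlds. Suppose that on this event the rule always loses at least $\Lambda$ in one of the worlds. Losses are nonnegative, so averaging yields a fixed bit vector with $\mathbb E\sup\operatorname{Loss}\ge\Lambda/4$. We work on this event below.

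### C.2 The Term $\tau\kappa^2$

**Step 1: The target.** Let $\alpha=\theta=\tau\bar p/200$. Put the bonus $\bar\Delta(s)-2\theta\ge0$ on both blocks of each first exit $(s,a)$. Put the bonus $\tau/4$ on the block of each second exit that is real in world $+$. Then $0\le v\le(\tau/16+\tau/4)/\gamma\le\tau$, so (11) applies. The secret exits are the second exits.

A first exit has net cost in $[\theta,3\theta]$. A second exit has net profit in $[\tau/8,\tau/4]$ in world $+$, and no profit in world $-$. No other deviation is profitable.

**Step 2: Indistinguishability.** Up to and including the choice of its first non-myopic action, the rule sees only occupancies of paths with at most one non-myopic action. Such paths use no second exit. So the probability $x$ that the rule takes a first exit is the same in both worlds.

**Step 3: The loss.** In world $+$, taking first and second exits whenever they are offered gains at least
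$$\frac{\bar p}2\Big(\gamma\,\frac{\bar p}2\cdot\frac\tau8-3\theta\Big)\ge\frac{\tau\bar p^2}{128}$$
over $\pi_0$. The rule gains at most $x\cdot2\bar p\cdot\tau/4$. If $x\le\bar p/128$, it loses at least $\tau\bar p^2/256$ in world $+$. Otherwise it loses at least $x\theta\ge\tau\bar p^2/25600$ in world $-$.

### C.3 The Term $\min\{\ell\kappa,b\kappa^2\}$

Assume $\ell,b>0$. Put $\nu=\bar p/256$, $\ell'=\min\{\ell/2,b\nu\}$ and $\alpha=\ell'/32$.

**Step 1: The target.** Using (11), put the bonus $\bar\Delta(s)-\ell'/16\ge0$ on both blocks of each first exit. Here $v\le\tau/8$, and a first exit has net cost in $[\ell'/32,\ell'/8]$.

Mark the block of each first exit that is real in world $+$. Let $\gamma x(d)$ and $\gamma y(d)$ be the occupancies of the marked subtrees on the left and on the right. Subtract $\frac{\ell'}2\psi(x(d),y(d))$ from $c\rho(d)$, where
$$\psi(x,y)=\tfrac12\Big(x+y-\sqrt{(x-y)^2+\nu^2}\Big).$$
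The secret exits are the first exits on the right.

**Step 2: Its size.** The function $\psi$ is concave, so the risk is convex. Its partial derivatives lie in $[0,1]$ and are $1/(2\nu)$-Lipschitz in $x-y$. The gradient of the subtracted term therefore has entries in $[0,\ell']$. It is Lipschitz from $\ell_1$ to $\ell_\infty$ with constant $\ell'/(4\gamma^2\nu)\le b$. Since $\ell/8+\ell'\le\ell$, the target has size $(\varepsilon,\ell,b)$.

**Step 3: The loss.** A rule started on the left receives identical information in both worlds. Its probability $x$ of taking a left first exit is therefore the same in both.

First evaluate policies with $\min(x,y)$ in place of $\psi$. In world $+$, (G2) permits a policy with $x=y=\bar p/4$, which gains at least $\ell'\bar p/16$. The rule gains at most $\ell'x/2$. In world $-$, we always have $y=0$, so the rule loses at least $\ell'x/32$. Splitting at $x=\bar p/16$ shows that one of the two losses is at least $\ell'\bar p/512$.

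Finally, $0\le\min(x,y)-\psi(x,y)\le\nu/2$. Restoring $\psi$ changes each loss by at most $\ell'\nu/4$. So one of the true losses is at least
$$\ell'\bar p/1024\ \ge\ C^{-1}\min\{\ell\kappa,b\kappa^2\}.$$

Using whichever of C.2 and C.3 gives the larger bound proves (4).

### C.4 TRAM with a Linear Risk

Assume $\ell>0$ and take $\alpha=\ell/64$. Only one world is needed. On the real block of each first exit $(s,a)$, place the bonus $\varepsilon\bar\Delta(s)/\tau$ through $r_T$ alone. On the same block, place the bonus $\ell/2$ through a linear risk alone. Since $\gamma\ge1/2$, this target has size $(\varepsilon,\ell,0)$.

Under (G1), the advantage $Q_T^{\pi_0}(s,a)-V_T^{\pi_0}(s)$ of a first exit lies in $[-\ell/8,-\ell/64]$. Every other non-myopic action along the anchor's trajectories also has negative advantage. With one source, TRAM's risk penalty is constant, so TRAM follows $\pi_0$.

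By (G2), taking the first exits gains at least $(\bar p/2)(\ell/2-\ell/8)\ge C^{-1}\ell\kappa$. This holds with probability at least $3/4$. Together with C.2, it proves the claim about TRAM. □
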